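# Estimation of an unknown number of long-memory cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian sequence is observed at $n$ points. Its spectral density has $k$ Gegenbauer-type poles whose number, locations and exponents are unknown. The number $k$ may grow with $n$, and the poles need not be separated. For the $k$-factor Gegenbauer model it is proved that the minimax quadratic risk for the log-spectral density is
$$(4+o(1))\,\frac{(k-1)\log\log(n/k)}{n},$$
uniformly in $2\le k\le n/\log^3n$. One estimator attains this risk for all these $k$. The upper bound is also obtained with an unknown smooth short-memory factor. In this semiparametric model, isotonic regression counts the poles, locates them at rate $n$, and resolves them at any distance of larger order than $1/n$. Both constructions use the conjugate function of the log-spectral density, which turns poles into upward jumps.

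**Keywords:** seasonal/cyclical long memory, multiple spectral singularities, filter, conjugate function, isotonic regression, exact minimax risk.

## 1. Introduction

Persistent cycles in economic, hydrological and traffic data are commonly modelled by poles of the spectral density at non-zero frequencies. Such data often contain several cycles, and their number is rarely known. The standard model, see [10], [22], has the spectral density
$$f(\lambda)=h(\lambda)\prod_{i=1}^k|2\cos\lambda-2\cos s_i|^{-2\alpha_i}.\tag{1.1}$$
Here $s_i$ is the frequency of the $i$th cycle, $\alpha_i$ is its memory parameter, and $h$ describes short memory.

Most of the theory concerns one unknown pole. In a parametric model, [9] proved $n$-consistency of a Gaussian estimate of its location. Semiparametric estimates with slower rates were studied in [13], [14]. The article [1] estimated the location and the exponent simultaneously from filter transforms at large scales, assuming that $h$ is normalised and flat at the origin. Asymptotic normality and discrete sampling for that method were treated in [2], [3].

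The case of several singularities with different exponents is the first open direction proposed in [1]. For a fixed model of this kind, [4] considers least squares estimates and [15] selects $k$ by sequential tests. Such results do not say what happens when cycles are numerous, weak or close to each other. To our knowledge, even the order of the minimax risk in (1.1) has not been determined for any $k\ge2$.

This paper finds that risk together with its constant. Let $h$ be an unknown constant and let the loss be $\frac1{2\pi}\int(\log\hat f-\log f)^2$. One cycle can be estimated with risk $O(1/n)$. Theorem 6.1 shows that every further cycle costs asymptotically $4\log\log(n/k)/n$, and that nothing is lost by not knowing $k$. For comparison, the risk for $k$ separated sinusoids in white noise is at least of order $k\log(n/k)/n$, see [20]. An unknown $h$ of smoothness $\beta$ adds at most the classical term of order $n^{-2\beta/(2\beta+1)}$.

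Theorem 5.1 gives explicit estimates of $k$ and of all pairs $(s_i,\alpha_i)$ when $h$ is unknown. They need only fast Fourier transforms, one isotonic regression and local averaging. The locations are estimated at the parametric rate of [9].

The conjugate function of $\log f$ is a classical object of prediction theory, see [12]. We use it as a regression function. In model (1.1) it is smooth except for a jump of size $2\pi\alpha_i$ at each $s_i$. Conjugation preserves the quadratic loss, so the problem becomes one of monotone change points.

For monotone step signals in independent noise, Gao, Han and Zhang [8] discovered the rate $k\log\log(16n/k)$, up to unspecified constants. This is the closest earlier result. Their use of intervals with one fixed endpoint and geometrically spaced lengths underlies Lemma 4.2 and Proposition 6.1 below. Two further tools are developed here:

- an approximation of the data by independent variables at a bounded cost per pole, without separation (for smooth spectral densities compare [11]);
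- a local entropy bound with the exact leading term.

We also use the analysis of isotonic regression in [24], sequential exponential weighting [6], [23], and the type of prior that is least favourable for sparse normal means [7].

Section 2 introduces the model and the filter transforms. Section 3 studies an isotonic statistic, and Section 4 refines it to an efficient one. Individual cycles are estimated in Section 5. The minimax risk is found in Section 6. Section 7 lists open questions.

## 2. Definitions and auxiliary results

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\lambda|$ be the distance from $\lambda$ to $0$ in $\mathbb T$. The norms $\|\cdot\|_d$, $\|\cdot\|=\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ refer to the measure $d\lambda/2\pi$. Even and odd functions are identified with their restrictions to $[0,\pi]$.

We observe $X(1),\dots,X(n)$, where $X$ is a real zero-mean stationary Gaussian sequence with
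$$\operatorname{Cov}(X(t),X(0))=\frac1{2\pi}\int_{\mathbb T}e^{\mathrm it\lambda}f(\lambda)\,d\lambda .$$
Fix an integer $\beta\ge1$ and numbers $L\ge0$, $\bar\alpha\in(0,1/2)$, $B>0$, $\gamma\in(0,1)$.

**Assumption 2.1.** The density $f$ has the form (1.1) with distinct $s_i\in(0,\pi)$ and $\alpha_i\ge0$. The function $\log h$ is even, belongs to the periodic Sobolev space of order $\beta$, and $\|(\log h)^{(\beta)}\|\le L$.

The case $L=0$, in which $h$ is an unknown constant, is the $k$-factor Gegenbauer model. Let $\mu$ be the measure on $\mathbb T$ with mass $\alpha_i$ at each of the points $\pm s_i$.

**Assumption 2.2.** For every arc $J\subset\mathbb T$,
$$\mu(J)\le\bar\alpha\quad\text{if }|J|\le 1/n,\qquad\qquad \Big|\mu(J)-\mu(\mathbb T)\frac{|J|}{2\pi}\Big|\le B(1+n|J|)^\gamma .$$

The class of densities satisfying both assumptions is denoted by $\mathcal F_{n,k}$, $1\le k\le n$. Note that $\mu(\mathbb T)\le k$.

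**Remark 2.1.** The first inequality is the stationarity condition $\alpha<1/2$ for a group of poles lying within $1/n$ of each other. The second one is automatic if $k\le B$. For $B\ge2$ it also holds if the points $\pm s_i$ are $\Delta$-separated with $n\Delta\ge k^{(1-\gamma)/\gamma}$, because $\min(k,|J|/\Delta)\le k^{1-\gamma}(|J|/\Delta)^\gamma$. The assumptions impose no lower bound on the exponents or on the distances between poles.

Fix $\varepsilon\in(0,1/20)$. Positive constants $c,C$ may change from line to line and depend only on $\beta,L,\bar\alpha,B,\gamma,\varepsilon$. We assume throughout that $f\in\mathcal F_{n,k}$ and that $n$ exceeds such a constant. The constants in $O(\varepsilon)$ are absolute.

Let $H$ be the conjugation operator: $H1=0$, $H\cos j\lambda=\sin j\lambda$, $H\sin j\lambda=-\cos j\lambda$. It is antisymmetric. On functions with zero mean it is an isometry and $H^2=-I$. By the M. Riesz theorem it is bounded in $L_d$ for $1<d<\infty$, see [25, Ch. VII].

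**Definition 2.1.** The odd function $\varphi=H\log f$ is called the phase of $f$. We put $\varphi_\mu=\varphi-H\log h$.

**Lemma 2.1.** *For almost all $\lambda\in(0,\pi)$,*
$$\varphi_\mu(\lambda)=2\pi\sum_{i=1}^k\alpha_i\Big(\mathbf 1\{\lambda\ge s_i\}-\frac\lambda\pi\Big).\tag{2.1}$$
*On $\mathbb T$ one has $d\varphi_\mu=2\pi\mu-\mu(\mathbb T)\,d\lambda$.*

*Proof.* We have $\log(f/h)=-2\int\log|e^{\mathrm i\lambda}-e^{\mathrm is}|\,\mu(ds)$. The conjugate of $-2\log|e^{\mathrm ix}-1|=2\sum_{j\ge1}j^{-1}\cos jx$ equals $\pi-x$ on $(0,2\pi)$. Summing over the atoms of $\mu$ gives both statements. $\square$

For $L=0$, the loss therefore measures the error in $\log h$ and a Cramér–von Mises distance between the measures $\mu$. It accounts for all locations and exponents at once.

The next lemma isolates the singular part of $\log f$ at the scale $1/n$. Put
$$U(\lambda)=2\int\log_+\frac1{3n|\lambda-s|}\,\mu(ds)\ge0,\qquad V=\log f-U .$$

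**Lemma 2.2.**

1. *$\int_Je^{U}\le C/n$ for every arc $J$ with $|J|\le1/(3n)$, and $\int_{\mathbb T}(e^U-1)\le Ck/n$.*
2. *$|V(x)-V(y)|\le C(1+n|x-y|)^\gamma$.*
3. *If $F$ is $\varphi$ or $\log f$, and $d\in\{2,4\}$, then $\|F(\cdot+t)-F\|_d\le C(1+n|t|)(k/n)^{1/d}$.*

*Proof.* 1. The atoms contributing to $U$ on $J$ have total mass at most $\bar\alpha$. By Jensen's inequality, $e^U$ is bounded on $J$ by a convex combination of the functions $\max(1,(3n|\lambda-s|)^{-2\bar\alpha})$. This gives the first bound. The second follows because $U$ vanishes outside $2k$ arcs of length $2/(3n)$.

2. Let $\chi(x)=-2\log|e^{\mathrm ix}-1|-2\log_+(1/(3n|x|))$. This function is even and Lipschitz. It satisfies $|\chi'(x)|\le C\min(n,|x|^{-1})$, and $|\chi''(x)|\le C|x|^{-2}$ for $|x|\ge1/n$. Lemma 2.1 and integration by parts give
$$V(x)=\log h(x)+\frac1{2\pi}\int_{\mathbb T}\chi'(x-s)\varphi_\mu(s)\,ds-\frac{2\mu(\mathbb T)}{3\pi n}.\tag{2.2}$$
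The oscillation of $\log h$ is bounded. By Assumption 2.2, $|\varphi_\mu(s)-\varphi_\mu(x)|\le C(1+n|s-x|)^\gamma$.

Put $t=\max(|x-y|,1/n)$. We may assume $t\le1$. As $\int\chi'=0$, we can replace $\varphi_\mu(s)$ by $\varphi_\mu(s)-\varphi_\mu(x)$ in the formulas for both $V(x)$ and $V(y)$. The region $|s-x|>2t$ contributes to their difference at most $C\int_{2t}^\infty tz^{-2}(nz)^\gamma dz\le C(nt)^\gamma$.

On $A=\{|s-x|\le2t\}$ we have
$$\int_A|\chi'(z-s)|\,|\varphi_\mu(s)-\varphi_\mu(z)|\,ds\le C(nt)^\gamma\qquad\text{for }z=x,y .$$
The remaining term is $(\varphi_\mu(y)-\varphi_\mu(x))\int_A\chi'(y-s)\,ds$. The last integral is bounded, since $\chi'$ is odd and $A\supset\{|s-y|\le t\}$.

3. Let $0<t\le1/n$. Then $|\varphi_\mu(x+t)-\varphi_\mu(x)|\le2\pi\mu([x,x+t])+k/n$ and $\int\mu([x,x+t])^ddx\le\mu(\mathbb T)t\le k/n$. The increment of $H\log h$ is bounded and has $L_2$ norm at most $Lt$. This proves the claim for $\varphi$ and such $t$. The triangle inequality extends it to all $t$, and the Riesz theorem transfers it to $\log f$. $\square$

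We now introduce the filters, using Meyer's construction [16]. Put $\gamma'=(1+\gamma)/2$. Take a nondecreasing function $\nu$ in a Gevrey class of order less than $1/\gamma'$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function
$$\psi(x)=\sin\Big(\frac\pi2\nu\Big(\frac x\varepsilon\Big)\Big)\cos\Big(\frac\pi2\nu\Big(\frac{x-1}\varepsilon\Big)\Big)$$
vanishes outside $(0,1+\varepsilon)$ and satisfies
$$\sum_{l\in\mathbb Z}\psi^2(x+l)=1,\qquad|\widehat\psi(z)|\le C\exp(-|z|^{\gamma'}).\tag{2.3}$$
Let $q=\lceil1/\varepsilon\rceil$, $N=\lfloor n/(2q(1+\varepsilon))\rfloor$ and $m=2qN$. The filter transforms
$$\delta_j=\frac1{\sqrt m}\sum_t\psi(t/m)X(t)e^{-\mathrm it\lambda_j},\qquad\lambda_j=\frac{2\pi(j-1/2)}m,\quad j\in\mathbb Z/m\mathbb Z,$$
depend only on $X(1),\dots,X(n)$.

Divide $[0,\pi)$ into the blocks $[\pi(b-1)/N,\pi b/N)$, $b=1,\dots,N$. Let $\Pi$ denote averaging over these blocks and over their reflections. Vectors in $\mathbb R^N$ are identified with step functions. Log-spectra are extended evenly and phases oddly. Put $\theta=\Pi\log f$. Lemma 2.2(3) and Jensen's inequality give
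$$\|\log f-\theta\|_d^d+\|\varphi-\Pi\varphi\|_d^d\le Ck/n,\qquad d=2,4.\tag{2.4}$$

Each block contains $q$ frequencies. Write $\delta_{bi}=\delta_{(b-1)q+i}$ and $\xi_{bi}=e^{-\theta_b/2}\delta_{bi}$ for $1\le i\le q$. The variables with a given $i$ form the $i$th *layer*. We order the pairs $(b,i)$ layer by layer, and by $b$ within a layer.

**Proposition 2.1.** *There are independent standard complex Gaussian variables $\eta_{bi}$, jointly Gaussian with the $\xi_{bi}$, such that*
$$\sum_{b,i}E|\xi_{bi}-\eta_{bi}|^2\le Ck .$$
*On every initial segment of the ordering, the two families generate the same $\sigma$-field. Moreover, $E|\xi_{bi}|^2\le C$, and the covariance matrix of the real and imaginary parts of all $\xi_{bi}$ is at least $cI$.*

*Proof.* For $j\in\mathbb Z/m\mathbb Z$ put $\vartheta_j=\theta(\lambda_j)$, $\xi_j=e^{-\vartheta_j/2}\delta_j$ and
$$W_j(\lambda)=m^{-1/2}\sum_t\psi(t/m)e^{\mathrm it(\lambda-\lambda_j)} .$$
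By (2.3) the $W_j$ are orthonormal. Poisson summation gives
$$|W_j|\le Cn^{-1/2}\omega_j,\qquad\omega_j(\lambda)=\omega(\lambda-\lambda_j),\qquad\omega(t)=n\exp(-c(n|t|)^{\gamma'}).$$
Note that $\int\omega_j\le C$ and $\sum_j\omega_j\le Cn$. By Lemma 2.2(1,2),
$$|V(\lambda)-\vartheta_j|\le C(1+n|\lambda-\lambda_j|)^\gamma .$$
Since $\gamma<\gamma'$, a factor $e^{|V-\vartheta_j|}$ can be absorbed in $C\omega_j$ by decreasing $c$.

Let $\Sigma_{jl}=E\xi_j\overline{\xi_l}$. Then
$$(\Sigma-I)_{jl}=\frac1{2\pi}\int W_j\overline{W_l}\,\big(fe^{-(\vartheta_j+\vartheta_l)/2}-1\big).$$
A geometric mean lies between its two arguments. Hence $|(\Sigma-I)_{jl}|\le A_{jl}+A_{lj}$, where $A_{jl}=\int|W_jW_l|\,|fe^{-\vartheta_j}-1|$. We have
$$fe^{-\vartheta_j}-1=e^{V-\vartheta_j}(e^U-1)+(e^{V-\vartheta_j}-1),\qquad|V-\vartheta_j|\le|\log f-\vartheta_j|+e^U-1 .$$
Using $|e^x-1|\le|x|e^{|x|}$, we obtain
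$$\sum_lA_{jl}\le C\int\omega_j(e^U-1)+C\int\omega_j|\log f-\vartheta_j| .$$
Both integrals are bounded by Lemma 2.2(1,2), so $\Sigma_{jj}\le C$. The sum over $j$ of the first integrals, and hence of their squares, is at most $Ck$. By Jensen's inequality and Lemma 2.2(3), the sum of squares of the second integrals is at most
$$Cn\int\omega(t)\,\|\log f(\cdot+t)-\log f\|^2dt\le Ck .$$
Thus $\|\Sigma-I\|_{HS}^2\le Ck$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Next let $P=\sum_jz_je^{-\vartheta_j/2}W_j$ with $z_j\in\mathbb C$. Then $z_j=e^{\vartheta_j/2}\langle P,W_j\rangle$. Since $f\ge e^V$,
$$|z_j|^2\le\int|P|^2f|W_j|\cdot\int|W_j|e^{\vartheta_j-V}\le\frac Cn\int|P|^2f\omega_j .$$
Summing over $j$ gives $\sum|z_j|^2\le C\int|P|^2f\le CE|\sum z_j\xi_j|^2$. So $\Sigma\ge cI$.

Because $\xi_{1-j}=\overline{\xi_j}$, the real vector $\Xi$ with entries $\sqrt2\operatorname{Re}\xi_{bi}$, $\sqrt2\operatorname{Im}\xi_{bi}$ has a covariance matrix unitarily equivalent to $\Sigma$. Let $GG^\top$ be its Cholesky factorisation in the chosen order. Define the $\eta_{bi}$ in the same way from the standard Gaussian vector $G^{-1}\Xi$. As $G$ is lower triangular, the $\sigma$-fields agree. Finally, as in [19], the inequality $G_{jj}\ge1+\log G_{jj}$ gives
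$$\|G-I\|_{HS}^2\le\operatorname{tr}\Sigma-m-\log\det\Sigma\le C\|\Sigma-I\|_{HS}^2\le Ck .$$
Here we used $x-1-\log x\le C(x-1)^2$ for $x\ge c$. $\square$

## 3. First statistics

This section estimates the phase in $L_4$. We start from a pooled log-periodogram, cf. [18],
$$y_b=\log\big(|\delta_{b1}|^2+|\delta_{b2}|^2+|\delta_{b3}|^2\big)-\Gamma'(3)/\Gamma(3).$$

**Lemma 3.1.** *One has $y=\theta+\zeta+R$, where $\sum_bE(R_b^2+R_b^4)\le Ck$. The $\zeta_b$ are independent and centred, with a fixed common law having all moments. The same holds for the statistic $y'$ built from the last three layers. Its noise $\zeta'$ is independent of all earlier layers.*

*Proof.* Let $\xi,\eta\in\mathbb C^3$ be the triples belonging to block $b$, and let $\sigma_b^2=E|\xi-\eta|^2\le C$. Put $\zeta_b=\log|\eta|^2-\Gamma'(3)/\Gamma(3)$. Then
$$|R_b|\le2|\xi-\eta|\,(|\xi|^{-1}+|\eta|^{-1}).$$
Both vectors have bounded densities in $\mathbb R^6$, so $E|\xi|^{-5}+E|\eta|^{-5}\le C$. Since $\xi-\eta$ is Gaussian, Hölder's inequality with $\frac14=\frac1{20}+\frac15$ gives $(ER_b^4)^{1/4}\le C\sigma_b$. It remains to apply Proposition 2.1. $\square$

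In particular, the averages $\bar y$ and $\bar\theta$ over all blocks satisfy
$$E|\bar y-\bar\theta|^d\le Ck/n,\qquad d=2,4.\tag{3.1}$$

Let $\operatorname{Iso}$ be the Euclidean projection onto nondecreasing vectors. With $\bar x_{[u,v]}$ denoting the average of $x_u,\dots,x_v$, it is given by, see [17],
$$\operatorname{Iso}(x)_b=\min_{v\ge b}\max_{u\le b}\bar x_{[u,v]}=\max_{u\le b}\min_{v\ge b}\bar x_{[u,v]}.\tag{3.2}$$
Choose $\kappa$ with
$$k+n^{1/4}\le\kappa\le2n^{1/4}k^{3/4}.\tag{3.3}$$
Writing $\lambda$ for the identity function on $[0,\pi]$, define
$$\check\varphi=\operatorname{Iso}(\Pi Hy+\kappa\Pi\lambda)-\kappa\Pi\lambda,\qquad\check\theta=\bar y-\Pi H\check\varphi .$$

**Remark 3.1.** The value $\kappa=k+n^{1/4}$ always satisfies (3.3). The single value $\kappa=2n^{1/4}$ satisfies it for all $k\le n^{1/4}$. On step functions $\Pi H$ is a fixed circulant matrix, and $\operatorname{Iso}$ is computed by pooling adjacent violators. So $\check\varphi$ requires $O(n\log n)$ operations.

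**Proposition 3.1.** $E\|\check\varphi-\varphi\|_4^4+E\|\check\theta-\theta\|_4^4\le Ck/n.$

*Proof.* Obtain $\varphi^*$ from $\varphi$ by replacing $H\log h$ with its Fourier sum of degree $D=\lceil n^{1/3}\rceil$. The discarded tail has $L_2$ norm at most $C/D$ and supremum at most $CD^{-1/2}$. Hence $\|\varphi-\varphi^*\|_4^4\le C/n$. The derivative of the Fourier sum is bounded by $CD^{1/2}\le n^{1/4}$. By (2.1) and (3.3), the function $\varphi^*+\kappa\lambda$ is nondecreasing, with slope at most $2\kappa$ between poles.

Put $g=\Pi(\varphi^*+\kappa\lambda)$ and $z=\Pi H\zeta$. Lemma 3.1, (2.4) and the Riesz theorem give
$$\Pi Hy+\kappa\Pi\lambda=g+z+R^*,\qquad E\|R^*\|_4^4\le Ck/n .$$
By (3.2), removing $R^*$ changes $\operatorname{Iso}$ by at most the Hardy–Littlewood maximal function of $R^*$. That operator is bounded in $\ell_4$, so it suffices to study $\operatorname{Iso}(g+z)$.

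For an interval $J$ of indices, $\sum_{b\in J}z_b=\sum_ba_b\zeta_b$ with $a=-\Pi H\mathbf 1_J$ and $\sum a_b^2\le|J|$. Thus $E(\sum_{b\in J}z_b)^4\le C|J|^2$. Splitting subintervals of $J$ into dyadic pieces, we get
$$\Big(E\max_{J'\subset J}\Big|\sum_{b\in J'}z_b\Big|^4\Big)^{1/4}\le C\sum_{l\ge0}\big(2^l(2^{-l}|J|)^2\big)^{1/4}\le C|J|^{1/2}.$$
Applying this to lengths $2t,4t,8t,\dots$ yields
$$E\max_{u\le b}|\bar z_{[u,b+t-1]}|^4+E\max_{v\ge b}|\bar z_{[b-t+1,v]}|^4\le Ct^{-2}.\tag{3.4}$$

Let $d_b$ be the distance from $b$ to the set consisting of $0$, $N+1$ and the indices of the blocks containing a pole. Take
$$t_b=\max\big(1,\min(d_b,\lfloor(n/k)^{1/2}\rfloor)\big).$$
Then $|g_{b\pm(t_b-1)}-g_b|\le C\kappa t_b/n\le C(k/n)^{1/4}$. Use $v=b+t_b-1$ in the first formula of (3.2) and $u=b-t_b+1$ in the second. By (3.4),
$$\sum_bE|\operatorname{Iso}(g+z)_b-g_b|^4\le C\sum_b(k/n+t_b^{-2})\le Ck .$$
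Together with (2.4), this proves the bound for $\check\varphi$. The bound for $\check\theta$ follows from $\check\theta-\theta=\bar y-\bar\theta-\Pi H(\check\varphi-\varphi)$ and (3.1). $\square$

## 4. Second statistics

In this section $k$ is treated as known. We first use $\check\theta$ to replace the logarithm by a bounded and nearly efficient score.

Let $\mathcal E$ be a standard exponential variable and put
$$S(x)=\frac{\min(x,T)-E\min(\mathcal E,T)}{E[\mathcal E\mathbf 1\{\mathcal E<T\}]}.$$
Choose $T=T(\varepsilon)$ so that $\operatorname{Var}S(\mathcal E)<1+\varepsilon$. The function $\Psi(u)=ES(e^u\mathcal E)$ is smooth and bounded, with $\Psi(0)=0$ and $\Psi'(0)=1$. Choose $\tau\in(0,\varepsilon]$ so that $\operatorname{Var}S(e^u\mathcal E)\le1+\varepsilon$ for $|u|\le\tau$. We also require $C_T\tau\le\varepsilon$, where $C_T$ is the constant in (4.5) below, which depends only on $T$. Define
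$$Y_{bi}=\check\theta_b+S\big(e^{-\check\theta_b}|\delta_{bi}|^2\big),\quad4\le i\le q-3,\qquad\qquad u_b=\theta_b-\check\theta_b .$$

**Lemma 4.1.** *One has $Y_{bi}=\theta_b+Z_{bi}+R_{bi}$ with $\sum ER_{bi}^2\le Ck$. The variable $Z_{bi}$ is a function of $u_b$ and $\eta_{bi}$. Given the first three layers, the $Z_{bi}$ are independent, centred, bounded by $C$, and have variances at most $1+\varepsilon$.*

*Proof.* Put $Z_{bi}=\big(S(e^{u_b}|\eta_{bi}|^2)-\Psi(u_b)\big)\mathbf 1\{|u_b|\le\tau\}$. For $|u|\le\tau$, the map $z\mapsto S(e^u|z|^2)$ is $C$-Lipschitz and $|\Psi(u)-u|\le Cu^2$. If $|u_b|>\tau$, then $|Y_{bi}-\theta_b|\le|u_b|+C\le Cu_b^2$. In both cases
$$|R_{bi}|\le C(u_b^2+|\xi_{bi}-\eta_{bi}|).$$
Now apply Propositions 2.1 and 3.1. $\square$

Put $p=0$ if $L=0$, and $p=\lceil n^{1/(2\beta+1)}\rceil$ otherwise. Let
$$K=k+p,\qquad\ell=\log\log(16n/k),\qquad\mathcal D=(k-1)\ell+K .$$
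Let $\mathcal G_k$ consist of the functions
$$g(\lambda)=\sum_{i=1}^ka_i\big(\mathbf 1\{\lambda\ge t_i\}-\lambda/\pi\big)+P(\lambda),\qquad\lambda\in[0,\pi].$$
Here $a_i\ge0$, and the $t_i$ are distinct points of the grid $\{\pi(j-1/2)/n:1\le j\le n\}$. The function $P$ is a polynomial of degree at most $\beta$ on each of $p$ equal intervals, and $P=0$ if $p=0$.

Move each $s_i$ to the nearest grid point. By Assumption 2.2, this changes $\varphi_\mu$ by at most $C$ on a set of measure at most $\pi k/n$. If $L>0$, piecewise Taylor approximation of $H\log h$ has squared error at most $Cp^{-2\beta}\le Cp/n$. Hence there is $g_f\in\mathcal G_k$ with
$$\|g_f-\varphi\|^2\le CK/n.\tag{4.1}$$

The coefficient of $\ell$ in the next lemma does not depend on $\rho$. This is what produces the exact constant.

**Lemma 4.2.** *For every $\rho\in(0,1)$ there is $C_\rho$ with the following property. For all $g_0\in\mathcal G_k$ and $r>0$, the set $\{g\in\mathcal G_k:\|g-g_0\|\le r\}$ can be covered by at most $\exp((k-1)\ell+C_\rho K)$ balls of radius $\rho r$.*

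*Proof.* We construct at most $\exp((k-1)\ell+C_\rho K)$ linear spaces of dimension at most $C_\rho K$ such that each $F=g-g_0$ lies within $C\rho r$ of one of them. Here $C$ does not depend on $\rho$. Covering a ball in each space and rescaling $\rho$ then proves the lemma.

*Step 1: removing the polynomials.* The knots of $P$ and the points $t_i$ of $g_0$ divide $[0,\pi]$ into at most $K+1$ intervals $I$. Inside $I$, the function $F$ is the sum of a polynomial $P_I$ of degree at most $\beta$ and a nondecreasing step function. The $k_I$ jumps of the latter are jumps of $g$, so $\sum k_I\le k$.

Cut $I$ into $2(k_I+1)$ equal parts. At least half of them have no interior jump. On these parts apply Markov's inequality for the derivative of a polynomial. By the Remez inequality, the $L_2(I)$ norm of a polynomial of degree at most $\beta$ is at most $C$ times its norm on any subset of measure $|I|/2$; see [5] for both inequalities. Therefore
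$$\|P_I'\|_{L_2(I)}\le C(k_I+1)|I|^{-1}\|F\|_{L_2(I)} .$$

Now cut $I$ into $\lceil1/\rho\rceil(k_I+1)$ equal *cells* and replace $P_I$ by its averages over the cells. The resulting step function $F_1$ is nondecreasing on each cell. By Poincaré's inequality, $\|F-F_1\|\le C\rho r$. There are at most $C_\rho K$ cells. The partition is determined by the numbers $k_I$, so there are at most $2^{2K+1}$ partitions. Fix one of them.

*Step 2: rounding the jumps.* On each cell let $F_2$ equal the value of $F_1$ at the midpoint. By monotonicity, $|F_1|\ge|F_2|$ on one half of the cell. So $\|F_2\|\le\sqrt2\|F_1\|$, and $G=F_1-F_2$ satisfies $\|G\|\le Cr$. We have
$$G=\sum_i\pm a_i\mathbf 1_{E_i}.$$
The sum is over the jumps of $g$ interior to cells, and $E_i$ joins $t_i$ to the nearer end of its cell. The sign is negative on left half-cells and positive on right ones. On each half-cell, $|G|$ is thus a nonincreasing function $G_0(x)$ of the distance $x$ to the end of the cell. We extend $G_0$ by zero.

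Keep $E_i$ unchanged if $|E_i|<1/n$. The grid leaves at most one such interval per half-cell. Otherwise round its length down to a number $(1+\rho^2)^l/n$ with integer $l\ge0$, keeping the endpoint that it shares with the cell. Call the new intervals $E_i^*$ and the new function $G^*$. On each half-cell,
$$G_0((1+\rho^2)x)\le|G^*|\le G_0(x).$$
Consequently $\|G-G^*\|^2\le\|G\|^2-\|G^*\|^2\le\rho^2\|G\|^2$.

By concavity of the logarithm, the total number of possible intervals $E_i^*$ is at most
$$C_\rho\sum_{\text{cells }J}\big(1+\log(1+n|J|)\big)\le C_\rho Ke^\ell .$$
The number of ways to choose at most $j$ of them is therefore at most
$$\sum_{i\le j}\frac{(C_\rho Ke^\ell)^i}{i!}\le\exp(j\ell+C_\rho K).\tag{4.2}$$
The function $F_2+G^*$ lies in the span of the indicators of the cells and of the chosen intervals. If $p>0$, then $\ell\le CK$, and (4.2) with $j=k$ completes the proof.

*Step 3: the largest jump when $p=0$.* Let $A$ and $A_0$ be the sums of the jumps of $g$ and $g_0$. The function $F$ has at most $2k+1$ linear pieces, all with slope $(A_0-A)/\pi$. Hence $\|F\|^2\ge c(A-A_0)^2/k^2$, that is, $|A-A_0|\le C_0kr$. Put $\bar A=A_0+C_0kr$, which does not depend on $g$.

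Let $a_1$ be the largest jump of $g$, so that $A/k\le a_1\le\bar A$. Suppose that it occurs in $G^*$. If $|E_1^*|\le(\rho r/\bar A)^2$, delete its term at a cost of at most $\rho r$. Otherwise
$$(\rho r/\bar A)^2<|E_1^*|\le C(kr/\bar A)^2 .$$
The upper bound is trivial if $A_0\le2C_0kr$. In the opposite case it follows from $A\ge\bar A/3$ and $a_1^2|E_1|\le\pi\|G\|^2$. So $E_1^*$ has at most $C_\rho K\log(ek)\le e^{C_\rho K}$ possible values. For the other jumps use (4.2) with $j=k-1$. $\square$

Fix a dense sequence in $\mathcal G_k$. Let $\tilde\varphi$ be its first element that minimises $\|HY_{\cdot4}-g\|^2$ over $g\in\mathcal G_k$ up to an error $1/n$.

**Lemma 4.3.** $E\|\tilde\varphi-g_f\|^2\le C\mathcal D/n.$

*Proof.* By Lemma 4.1, (2.4) and (4.1), $HY_{\cdot4}=g_f+HZ_{\cdot4}+R^*$ with $E\|R^*\|^2\le CK/n$. For $F=\tilde\varphi-g_f$, the definition of $\tilde\varphi$ gives
$$\|F\|^2\le4\langle HZ_{\cdot4},F\rangle+4\|R^*\|^2+2/n .$$
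By Hoeffding's inequality, the process $g\mapsto\langle HZ_{\cdot4},g\rangle$ has sub-Gaussian increments for the metric $Cn^{-1/2}\|\cdot\|$. Iterate Lemma 4.2 with $\rho=1/4$, recentring each ball in $\mathcal G_k$. A ball of radius $r$ is then covered by $e^{Cj\mathcal D}$ balls of radius $2^{-j}r$. Dudley's inequality [21, Theorem 8.1.6] shows that, with probability at least $1-2e^{-x^2}$,
$$\sup_{g\in\mathcal G_k,\ \|g-g_f\|\le r}\langle HZ_{\cdot4},g-g_f\rangle\le Cr(\sqrt{\mathcal D}+x)/\sqrt n .$$
Thus, for $r^2\ge C\mathcal D/n$,
$$P\big(r/2<\|F\|\le r,\ \|F\|^2>8\|R^*\|^2+4/n\big)\le2e^{-cnr^2}.$$
Summation over dyadic values of $r$ proves the lemma. $\square$

We next build a family of candidates for $\theta$ from the first four layers. For $l\ge1$ put $r_l=2^l/\sqrt n$. Cover the ball of radius $r_l$ about $\tilde\varphi$ as in Lemma 4.2, with a small constant $\rho$ chosen below. Spread the mass $2^{-l}$ uniformly over the centres of this cover. With each centre $g$ associate the vector $\bar y-\Pi Hg$, and clip its $b$th coordinate to $[\check\theta_b-\tau,\check\theta_b+\tau]$. This defines a discrete probability $\varpi$ on vectors $t\in\mathbb R^N$.

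Enumerate the pairs $(b,i)$ with $5\le i\le q-3$, in their order, by $j=1,\dots,(q-7)N$. Write $Y_j,Z_j,R_j$ accordingly. For the rest of this section, $t_j,\theta_j,u_j$ denote the coordinates in the block of the $j$th pair. Define probabilities $\varpi_j$ and predictions $\hat t_j$ by
$$\varpi_j(t)\propto\varpi(t)\exp\Big(-\frac1{2\sigma^2}\sum_{j'<j}(Y_{j'}-t_{j'})^2\Big),\qquad\hat t_j=\sum_t\varpi_j(t)t_j,\qquad\sigma^2=1+6\varepsilon .$$
Let $\hat\theta^{(k)}_b$ be the average of the $q-7$ predictions made for block $b$.

**Proposition 4.1.** *For a suitable constant $\rho$,*
$$nE\|\hat\theta^{(k)}-\theta\|^2\le(4+O(\varepsilon))(k-1)\ell+CK .$$

*Proof.* Let $l$ be the first index with $r_l\ge\|\tilde\varphi-g_f\|$. Lemma 4.3 gives $E4^l\le C\mathcal D$, and hence $El\le\varepsilon\mathcal D+C$. Let $t^*$ be the candidate associated with the first centre of level $l$ within $\rho r_l$ of $g_f$. It depends only on $f$ and the first four layers, and
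$$E\log\frac1{\varpi(t^*)}\le(k-1)\ell+\varepsilon\mathcal D+C_\rho K.\tag{4.3}$$
Clipping increases the distance to $\theta_b$ by at most $|u_b|\mathbf 1\{|u_b|>\tau\}\le u_b^2/\tau$. By (3.1), (4.1) and Proposition 3.1,
$$nE\|t^*-\theta\|^2\le C\rho^2\mathcal D+CK\le\varepsilon\mathcal D+CK.\tag{4.4}$$
The first constant here does not depend on $\rho$, and we fix $\rho$ so that the second inequality holds.

Put $x_j=Y_j-\hat t_j$, so that $|x_j|\le\sup|S|+1$. Under $\varpi_j$, the variable $t_j-\hat t_j$ is centred and bounded by $2\tau$. Let $v_j$ be its variance. A second-order Taylor expansion of the exponential gives
$$2\sigma^2\log\sum_t\varpi_j(t)e^{-(Y_j-t_j)^2/(2\sigma^2)}\le-x_j^2+v_j\Big(\frac{x_j^2}{\sigma^2}-1+C_T\tau\Big).\tag{4.5}$$
The left sides telescope when summed over $j$. Keeping only the term $t^*$ in the resulting mixture, we obtain
$$\sum_j(Y_j-\hat t_j)^2\le\sum_j(Y_j-t_j^*)^2+2\sigma^2\log\frac1{\varpi(t^*)}+\sum_jv_j\Big(\frac{x_j^2}{\sigma^2}-1+\varepsilon\Big).\tag{4.6}$$

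We claim that the last sum has expectation at most $Ck$. If $|u_j|>\tau$, its $j$th term is at most $C\le Cu_j^4$. If $|u_j|\le\tau$, then $|\theta_j-\hat t_j|\le2\tau$ and
$$x_j^2\le(1+\varepsilon)(Z_j+\theta_j-\hat t_j)^2+CR_j^2 .$$
By Proposition 2.1, $\hat t_j$ and $v_j$ are functions of the variables $\eta$ preceding the $j$th pair. Given these variables, the first term on the right has expectation at most $(1+\varepsilon)(1+2\varepsilon)\le(1-\varepsilon)\sigma^2$. The claim now follows from Proposition 3.1 and Lemma 4.1.

Substitute $Y_j=\theta_j+Z_j+R_j$ in (4.6). The same conditioning gives $EZ_j(\hat t_j-t_j^*)=0$. The cross terms with $R_j$ are bounded using $2|R_jz|\le\varepsilon z^2+R_j^2/\varepsilon$. Therefore
$$(1-\varepsilon)E\sum_j(\hat t_j-\theta_j)^2\le(1+\varepsilon)nE\|t^*-\theta\|^2+2\sigma^2E\log\frac1{\varpi(t^*)}+Ck .$$
By (4.3) and (4.4), the right side is at most $(2+O(\varepsilon))(k-1)\ell+CK$. By convexity, the sum on the left is at least $(q-7)N\|\hat\theta^{(k)}-\theta\|^2$. Finally, $(q-7)N\ge(1-O(\varepsilon))n/2$. $\square$

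## 5. Estimation of $k$ and $(s_i,\alpha_i)$

The first statistic already identifies individual cycles, provided that they are not arbitrarily weak or close. In this section only, suppose that all $\alpha_i\ge a$ for a known $a>0$, and let the constants depend on $a$. Let $\Delta$ be the smallest distance between the points $0,s_1,\dots,s_k,\pi$.

**Definition 5.1.** Divide $[0,\pi)$ into half-open intervals $J_l$ of equal length $w$. Let $A_l$ be the average of $\check\varphi$ over $J_l$. Let $P_l$ be the polynomial of degree at most $\beta$ closest to $\Pi Hy$ in $L_2(J_l)$. Mark an interior index $l$ if $A_{l+1}-A_{l-1}>\pi a$, and let $\hat k$ be the number of maximal runs of marked indices. For a run $l_1,\dots,l_2$, let $x$ be the left end of $J=J_{l_1}\cup\dots\cup J_{l_2}$ and put
$$\hat s=x+\big|\{\lambda\in J:\check\varphi(\lambda)<A_{l_1-1}+\pi a\}\big|,\qquad\hat\alpha=\frac{P_{l_2+1}(x)-P_{l_1-1}(x)}{2\pi}.$$

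**Theorem 5.1.** *There is $c_1>0$ such that the following holds if $f\in\mathcal F_{n,k}$, $\min\alpha_i\ge a$, $\kappa$ satisfies (3.3) and $\pi/n\le w\le c_1\Delta$. Distinct estimated pairs $(\hat s_i,\hat\alpha_i)$ can be assigned to the indices $i$ of a random set $\mathcal S\subset\{1,\dots,k\}$ so that*
$$E(k-|\mathcal S|)+E(\hat k-|\mathcal S|)\le\frac{Ck}{nw},\qquad E\sum_{i\in\mathcal S}|\hat s_i-s_i|\le\frac{Ck}n,$$
$$E\sum_{i\in\mathcal S}(\hat\alpha_i-\alpha_i)^2\le C\Big(\frac k{nw}+L^2w^{2\beta-1}\Big).$$

*Proof.* On seven consecutive intervals, the continuous part of $\varphi$ oscillates by at most $7kw+CL\sqrt w$. As $k\le\pi/\Delta$, this is at most $a/2$ for a sufficiently small $c_1\le1/10$.

Call $J_l$ bad if $A_l$ differs from the average of $\varphi$ over $J_l$ by more than $a/2$. By Jensen's inequality and Proposition 3.1, the expected number of bad intervals is at most $Ck/(nw)$. Put $i\in\mathcal S$ if $s_i\in J_l$ and none of $J_{l-3},\dots,J_{l+3}$ is bad.

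For such $i$ we have $A_{l+1}-A_{l-1}\ge2\pi a-3a/2$, so $l$ is marked. The corresponding differences at $l\pm2$ are at most $3a/2$, so these indices are not marked. Assign to $i$ the run containing $l$.

If $l'$ is any marked index, then either one of $J_{l'\pm1}$ is bad or $J_{l'-1}\cup J_{l'}\cup J_{l'+1}$ contains a pole. Hence every index in an unassigned run is within distance four of a bad interval. This proves the first bound.

For $i\in\mathcal S$ and $\lambda$ in the corresponding set $J$, we have $\varphi(\lambda)\le A_{l_1-1}+a$ to the left of $s_i$, and $\varphi(\lambda)\ge A_{l_1-1}+2\pi a-a$ to the right. Thus
$$|\hat s_i-s_i|\le|\{\lambda\in J:|\check\varphi-\varphi|>a\}|\le a^{-4}\int_J|\check\varphi-\varphi|^4 .$$
Summation and Proposition 3.1 give the second bound.

For each $i$ there are four possible runs. So $2\pi\hat\alpha_i=\langle\Pi Hy,Q\rangle$ for one of four deterministic functions $Q$, supported in $J_{l-2}\cup\dots\cup J_{l+2}$ and satisfying $\|Q\|^2\le C/w$. Each functional $\langle\cdot,Q\rangle$ vanishes on polynomials of degree at most $\beta$ and equals one on $\mathbf 1\{\lambda\ge s_i\}$. Taylor's formula gives
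$$|\langle\varphi,Q\rangle-2\pi\alpha_i|^2\le Cw^{2\beta-1}\int_{J_{l-2}\cup\dots\cup J_{l+2}}|(H\log h)^{(\beta)}|^2 .$$
By Lemma 3.1 and (2.4), $\Pi Hy=\varphi+\Pi H\zeta+R^*$ with $E\|R^*\|^2\le Ck/n$. Also $E\langle\Pi H\zeta,Q\rangle^2\le C/(nw)$. The supports belonging to different $i$ are disjoint. Summing over $i$ and over the four choices of $Q$ proves the last bound. $\square$

**Example 5.1.** Consider a fixed model with unknown $k$ and $h$. Take $\kappa=2n^{1/4}$ and $w\asymp n^{-1/(2\beta)}$. Then $P(\hat k=k)\to1$ and
$$\hat s_i-s_i=O_P(n^{-1}),\qquad\hat\alpha_i-\alpha_i=O_P(n^{-(2\beta-1)/(4\beta)}).$$
If $L=0$, a small fixed $w$ gives $\hat\alpha_i-\alpha_i=O_P(n^{-1/2})$.

**Example 5.2.** Let $k$ and $\Delta$ depend on $n$, with $n\Delta\to\infty$, and take $w$ of order $\Delta$. Then the expected number of missed or spurious cycles is $o(k)$. The total location error of the detected cycles is $O(k/n)$ in expectation.

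## 6. The minimax risk

We return to the whole class $\mathcal F_{n,k}$ and put
$$\mathcal R(n,k)=\inf_{\hat f}\sup_{f\in\mathcal F_{n,k}}E\|\log\hat f-\log f\|^2 .$$
The infimum is over all positive estimators based on $X(1),\dots,X(n)$. The lower bound comes from weak cycles placed near stronger ones, at distances whose order of magnitude is unknown.

**Proposition 6.1.** *Uniformly in $2\le k\le n/\log^3n$,*
$$\mathcal R(n,k)\ge(4-o(1))(k-1)\ell/n .$$

*Proof.* Put $M=n/k\ge\log^3n$, $\Lambda=\log M$ and $l=\lfloor\ell\rfloor$. All limits below are uniform in $k$.

*Step 1: the prior.* Let $k_0=\lceil k/(l+1)\rceil$ and $k_1=k-k_0$. Then $k_1\le lk_0$ and $k_1=(1-o(1))(k-1)$. Take $h=1$ and place $k_0$ *main* poles at the points $\pi(j-1/2)/k_0$, each with exponent $\alpha_0=M^{-2/5}$. Attach $k_1$ *secondary* poles to them, at most $l$ to each.

Consider the offsets
$$t_j=M^{9/10}\Lambda^j/n,\quad1\le j\le lD,\qquad D=\Big\lfloor\frac\Lambda{20\,l\log\Lambda}\Big\rfloor .$$
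They satisfy $1/n\le t_j\le M^{-1/20}/k$, and $\log D=(1+o(1))\ell$. Give each secondary pole a set of $D$ offsets, with disjoint sets for those attached to the same main pole. The offsets are drawn uniformly and independently from these sets.

Put $v^2=4(1-\varepsilon)\ell/n$. A secondary pole with offset $t$ and main pole $s$ is placed at $s+t$. It receives the exponent $v/\sqrt{4\pi t}$, which is subtracted from the exponent at $s$. By (2.1), this changes the phase by $-v\,e_{s,t}$, where
$$e_{s,t}=\sqrt{\pi/t}\ \mathbf 1_{[s,s+t)},\qquad\|e_{s,t}\|=1 .$$
The total amount subtracted at $s$ is at most $C\sqrt\ell M^{-9/20}=o(\alpha_0)$.

The next facts hold for all these densities, and also when one secondary pole is merged back into its main pole. We have $\|\varphi\|_\infty\le2\pi\alpha_0$, and arcs of length $1/n$ have mass at most $\alpha_0$. Hence $f\in\mathcal F_{n,k}$. Since $\alpha_0\log n\to0$ and $\int|\chi'|\le C\log n$, formula (2.2) gives
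$$f\ge e^V\ge1-o(1).\tag{6.1}$$

The function $\log f+\mathrm i\varphi$ is the boundary value of an analytic function $F$ in the unit disc, with $F(0)=0$ and $|\operatorname{Im}F|\le2\pi\alpha_0$. For $d=1/(6\alpha_0)$ we have $\operatorname{Re}e^{dF}\ge\frac12e^{d\operatorname{Re}F}$. As in [25, Ch. VII], the mean value property and Fatou's lemma give
$$\|f\|_d^d\le2.\tag{6.2}$$

*Step 2: an offset cannot be identified.* Fix all offsets but one. Let $f_0$ be the density in which the remaining secondary pole is merged back, and let $f_t$ be the density in which it has offset $t$. Define $d'$ by $1/d+1/d'=1/2$. By Riesz–Thorin interpolation, the norm of $H$ in $L_{d'}$ is at most $1+o(1)$. Hölder's inequality and (6.2) give
$$\|f_t-f_0\|\le\|\max(f_t,f_0)\|_d\,\|\log(f_t/f_0)\|_{d'}\le(1+o(1))\,4^{1/d}v(\pi/t)^{1/d}=(1+o(1))v .$$

Let $P_t,P_0$ be the laws of the sample and let $\Sigma_t,\Sigma_0$ be their covariance matrices. Put $A=\Sigma_t-\Sigma_0$. Then $\|A\|_{HS}^2\le n\|f_t-f_0\|^2$. By (6.1), both covariance matrices are at least $(1-o(1))I$. Under $P_t$, the variable $\log(dP_t/dP_0)$ has mean
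$$\frac12\int_0^1(1-x)\big\|(\Sigma_0+xA)^{-1/2}A(\Sigma_0+xA)^{-1/2}\big\|_{HS}^2\,dx\le(1-\varepsilon+o(1))\ell$$
and variance $\frac12\|\Sigma_0^{-1/2}A\Sigma_0^{-1/2}\|_{HS}^2=O(\ell)$. So it exceeds $(1-\varepsilon/2)\ell$ with probability $o(1)$. Every guess $\hat t$ therefore satisfies
$$\frac1D\sum_tP_t(\hat t=t)\le\frac{e^{(1-\varepsilon/2)\ell}}D\sum_tP_0(\hat t=t)+o(1)=o(1).$$
This bound is uniform in the other offsets. Let $p_{it}$ be the posterior probability that the $i$th secondary pole has offset $t$. Taking for $\hat t$ the posterior mode, we get $E\max_tp_{it}=o(1)$, uniformly in $i$.

*Step 3: the Bayes risk.* Functions $e_{s,t}$ with different $s$ are orthogonal, and $\langle e_{s,t_j},e_{s,t_{j'}}\rangle=\Lambda^{-|j-j'|/2}$. Their Gram matrix is thus at least $(1-o(1))I$. Since $\log f$ has zero mean, the Bayes risk equals
$$E\|\varphi-E(\varphi\mid X(1),\dots,X(n))\|^2\ge(1-o(1))v^2\sum_{i=1}^{k_1}\Big(1-E\sum_tp_{it}^2\Big)=(1-o(1))k_1v^2 .$$
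As $\varepsilon$ is arbitrary, the proposition follows. $\square$

It remains to remove the knowledge of $k$ from Section 4. For $j=1,\dots,n$ compute $\hat\theta^{(j)}$ as if $k$ were equal to $j$, with $\kappa=j+n^{1/4}$. With $y'$ from Lemma 3.1, put
$$\hat\jmath=\arg\min_j\big(N\|y'-\hat\theta^{(j)}\|^2+j\big),\qquad\hat f=\exp\hat\theta^{(\hat\jmath)} .$$

The following theorem is the main result.

**Theorem 6.1.**

1. *The estimator $\hat f$ does not depend on $k$. For all sufficiently large $n$ and all $1\le k\le n$,*
$$\sup_{f\in\mathcal F_{n,k}}E\|\log\hat f-\log f\|^2\le(4+O(\varepsilon))\frac{(k-1)\log\log(16n/k)}n+\frac{Ck}n+Cn^{-\frac{2\beta}{2\beta+1}}\mathbf 1\{L>0\}.$$

2. *If $L=0$, then $\mathcal R(n,1)=O(1/n)$ and, uniformly in $2\le k\le n/\log^3n$,*
$$\mathcal R(n,k)=(4+o(1))\frac{(k-1)\log\log(n/k)}n .\tag{6.3}$$
*If $L>0$, then (6.3) holds uniformly in $n^{1/(2\beta+1)}\le k\le n/\log^3n$. In each case one sequence of estimators attains (6.3) simultaneously for all these $k$.*

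*Proof.* 1. Write $y'=\theta+\zeta'+R'$ and $F_j=\hat\theta^{(j)}-\theta$. We use the Euclidean norm $|\cdot|$ and the dot product of $\mathbb R^N$. By the definition of $\hat\jmath$,
$$|F_{\hat\jmath}|^2+\hat\jmath\le|F_k|^2+k+2(\zeta'+R')\cdot(F_{\hat\jmath}-F_k).$$
Put $z_j=\zeta'\cdot F_j/|F_j|$, with $z_j=0$ if $F_j=0$. The vector $\zeta'$ is independent of all $F_j$, so $Ez_j^6\le C$. Also
$$2|(\zeta'+R')\cdot F_j|\le\varepsilon|F_j|^2+2(z_j^2+|R'|^2)/\varepsilon .$$
Hence
$$(1-\varepsilon)|F_{\hat\jmath}|^2\le(1+\varepsilon)|F_k|^2+k+C|R'|^2+Cz_k^2+\sum_j(2z_j^2/\varepsilon-j)_+ .$$
The $j$th term of the last sum has expectation at most $Cj^{-2}$, and $E|R'|^2\le Ck$. Therefore
$$E\|F_{\hat\jmath}\|^2\le(1+O(\varepsilon))E\|F_k\|^2+Ck/n .$$
Since $\|\log\hat f-\log f\|^2=\|F_{\hat\jmath}\|^2+\|\theta-\log f\|^2$, the statement follows from Proposition 4.1 and (2.4).

2. The bound for $k=1$ is a special case of part 1. In the stated ranges $\ell\to\infty$ and $\ell\sim\log\log(n/k)$ uniformly, and the last two terms in part 1 are $o((k-1)\ell/n)$. Let $\varepsilon=\varepsilon_n$ tend to zero sufficiently slowly. This gives one sequence of estimators satisfying the upper bound in (6.3). Proposition 6.1 gives the lower bound. $\square$

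## 7. Directions for future research

The estimators of Section 5 are fast. The estimator attaining the constant in Theorem 6.1 averages over a very large family, and no efficient algorithm for it is claimed. It would be useful to know whether the constant can be attained in polynomial time, or by an estimator that itself has the form (1.1).

Positivity of the exponents is essential in Proposition 3.1 and Lemma 4.2. Models that also have spectral zeros lead to phases with jumps of both signs. The comparison in [8] suggests that the iterated logarithm then becomes a logarithm.

Gaussianity enters the upper bounds through Proposition 2.1. An analogue of that coupling for linear processes, or for continuous-time observations as in [1], would be the main step towards extending the results to those settings.

## References

[1] H. M. Alomari, A. Ayache, M. Fradon, A. Olenko. Estimation of seasonal long-memory parameters. arXiv:1805.11905, 2018.

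[2] A. Ayache, M. Fradon, R. Nanayakkara, A. Olenko. Asymptotic normality of simultaneous estimators of cyclic long-memory processes. *Electron. J. Stat.* 16, 2022.

[3] A. Ayache, S. Kravchenko, A. Olenko. On filter-type estimation of discretely sampled cyclic long-memory processes. arXiv:2407.12444, 2024.

[4] P. Beaumont, A. Smallwood. Conditional sum of squares estimation of multiple frequency long memory models. MPRA Paper 96314, 2019.

[5] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[7] D. L. Donoho, I. M. Johnstone, J. C. Hoch, A. S. Stern. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54, 1992.

[8] C. Gao, F. Han, C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48, 2020.

[9] L. Giraitis, J. Hidalgo, P. M. Robinson. Gaussian estimation of parametric spectral density with unknown pole. *Ann. Statist.* 29, 2001.

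[10] L. Giraitis, R. Leipus. A generalized fractionally differencing approach in long-memory modeling. *Lithuanian Math. J.* 35, 1995.

[11] G. K. Golubev, M. Nussbaum, H. H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 2010.

[12] H. Helson, G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 1960.

[13] J. Hidalgo. Semiparametric estimation for stationary processes whose spectra have an unknown pole. *Ann. Statist.* 33, 2005.

[14] J. Hidalgo, P. Soulier. Estimation of the location and exponent of the spectral singularity of a long memory process. *J. Time Ser. Anal.* 25, 2004.

[15] C. Leschinski, P. Sibbertsen. Model order selection in periodic long memory models. *Econom. Stat.* 9, 2019.

[16] Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.

[17] T. Robertson, F. T. Wright, R. L. Dykstra. *Order Restricted Statistical Inference.* Wiley, 1988.

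[18] P. M. Robinson. Log-periodogram regression of time series with long range dependence. *Ann. Statist.* 23, 1995.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[20] G. Tang, B. N. Bhaskar, B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inform. Theory* 61, 2015.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[22] W. A. Woodward, Q. C. Cheng, H. L. Gray. A $k$-factor GARMA long-memory model. *J. Time Ser. Anal.* 19, 1998.

[23] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

[24] C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.* 30, 2002.

[25] A. Zygmund. *Trigonometric Series*, Vol. I, 2nd ed. Cambridge University Press, 1959.
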